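# The Capacity of the Read Channel with Small Window Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple model of nanopore sequencing moves a window of length $\ell$ along a binary sequence, $\delta\ge 2$ symbols at a time, and outputs the sum of the symbols in each window. Yerushalmi, Etzion, and Yaakobi studied the capacity of this noiseless channel and showed that for $\delta=2$ it is below $0.962$ for every $\ell$. We determine how far the capacity can be raised by giving the positions of the window small integer weights. For all $\ell\ge\delta$, the best window with weights in $\{0,1\}$ conveys $\beta-O(\log 2\beta)$ bits per read, where $\beta=\min\{\delta,\frac12\log_2(\ell\delta)\}$. For fixed $\delta$, its capacity is $1-2^{-\Theta(\ell)}$ and is never $1$. In contrast, for every $\delta$ there is a window with weights in $\{0,1,2\}$ whose capacity is exactly $1$, and the shortest such window has length $2^{\Theta(\delta)}$. For $q$-ary sequences, capacity $1$ is attained with weights in $\{0,1,q\}$.

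## I. Introduction

The amount of data that a DNA strand can store depends on the device that reads it. In a nanopore sequencer several nucleotides occupy the pore together, and each measurement is a single number influenced by all of them [1]. Different strands can therefore give the same measurements even when there is no noise.

The $(\ell,\delta)$-read channel [2], [3] isolates this effect. A window of length $\ell$ advances in steps of $\delta$, and each read is the sum of the symbols under it. Every position of the window thus has weight one. Here a read is a weighted sum, and the same integer weights are used in all reads. With the weights $1,2,4,\ldots,2^{\delta-1}$ nothing is lost. With equal weights the capacity tends to zero as $\delta$ grows, however long the window is. We ask what can be achieved with weights that are bounded independently of $\delta$.

Chee, Vardy, Vu, and Yaakobi [2] found the capacity of the all-ones window when $\ell\le\delta$ and when $\delta$ divides $\ell$. Yerushalmi, Etzion, and Yaakobi [3] found it for $\delta<\ell<2\delta$ and gave an upper bound for the remaining cases. General read functions with $\delta=1$ were studied in [4], and error-correcting codes in [5]. Sarangi et al. [6] showed that a binary signal can be recovered from uniformly downsampled outputs of almost every first-order autoregressive filter. Their weights are the powers of a real number.

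The problem is also related to coin weighing, where $(2+o(1))\ell/\log_2\ell$ subset sums, chosen in advance, are necessary and sufficient to identify $\ell$ bits [7]–[9]. Each weighing then yields about $\frac12\log_2\ell$ bits. Those designs apply many different subsets to one block, whereas the read channel has only the translates of one window along an arbitrarily long sequence. We show that one $0/1$ window can achieve the same number of bits per read, to first order. Unlike in coin weighing, $0/1$ weights always lose a positive rate, but one further weight removes the loss. We know of no earlier construction with bounded integer weights whose capacity stays bounded away from zero as $\delta$ grows.

Section II sets up the model. Section III gives upper bounds on the capacity. Section IV shows, for all $\ell\ge\delta\ge2$, that the best $0/1$ window has capacity $(\beta-O(\log2\beta))/\delta$, where $\beta=\min\{\delta,\frac12\log_2(\ell\delta)\}$. Section V shows that for fixed $\delta\ge2$ this capacity is $1-2^{-\Theta(\ell)}$. Section VI constructs windows of capacity $1$ with three weights. All the results concern noiseless reads, and the constants in the constructions are large.

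## II. Definitions and Preliminaries

Throughout, $\delta,q\ge2$ and $\Sigma_q=\{0,\ldots,q-1\}$. The subscript $q$ is omitted when $q=2$, and $\log$ means $\log_2$. Implied constants are absolute unless stated otherwise.

**Definition 1.** A *profile* of length $\ell$ is a nonzero vector $\boldsymbol w\in\mathbb Z^\ell$. It is a *mask* if its entries lie in $\{0,1\}$. For $n=\ell+(t-1)\delta$, the *read vector* of $\boldsymbol x\in\Sigma_q^n$ is
$$R_{\boldsymbol w,\delta}(\boldsymbol x)=\Big(\sum_{k=1}^{\ell}w_kx_{i\delta+k}\Big)_{0\le i<t}.$$

**Example 1.** Let $\boldsymbol w=(1,1,0,1)$ and $\delta=2$. The vectors $(0,0,1,0,1,0,0,0)$ and $(0,0,0,0,0,1,0,0)$ both have the read vector $(0,1,1)$.

**Definition 2.** Let $A_q(n,\boldsymbol w,\delta)$ be the number of distinct read vectors, which is the largest size of a read code in the sense of [3]. The *capacity* is
$$\mathsf{cap}_q(\boldsymbol w,\delta)=\limsup_{n\to\infty}\frac{\log_q A_q(n,\boldsymbol w,\delta)}{n}.$$
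For binary inputs, $\mathsf{cap}(\ell,\delta)$ denotes the capacity of the all-ones mask of length $\ell$, and $\mathsf{cap}^*(\ell,\delta)$ denotes the largest capacity of a mask of length $\ell$.

The following is known for the all-ones mask.

**Theorem 1 ([2], [3]).**

1. If $\ell\le\delta$ or $\delta\mid\ell$, then $\mathsf{cap}(\ell,\delta)=\frac1\delta\log(\min\{\ell,\delta\}+1)$.
2. If $\delta<\ell<2\delta$, then $\mathsf{cap}(\ell,\delta)=\frac1\delta\log\frac{\ell+1+\sqrt{(\ell+1)^2-4(\ell-\delta)(\ell-\delta+1)}}2$.
3. If $\ell>2\delta$ and $b=\ell\bmod\delta\neq0$, then $\mathsf{cap}(\ell,\delta)\le\frac1\delta\log\frac{m+\sqrt{m^2+4m}}2$, where $m=b(\delta-b)+\delta$.

In particular, $\mathsf{cap}(\ell,2)<0.962$ for all $\ell$. Also, consecutive reads of the all-ones mask differ by at most $\delta$, so
$$\mathsf{cap}(\ell,\delta)\le\tfrac1\delta\log(2\delta+1).\tag{1}$$
Table I compares these bounds with the new results, which are marked in bold.

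**Table I.** Binary inputs, with $\beta=\min\{\delta,\frac12\log(\ell\delta)\}$.

| Weights | Parameters | Best capacity | Reference |
|---|---|---|---|
| $\{1\}$ | $\delta=2$, all $\ell$ | $<0.962$ | [2], [3] |
| $\{1\}$ | all $\ell,\delta$ | $\le\frac1\delta\log(2\delta+1)$ | (1) |
| $\{0,1\}$ | $\ell\ge\delta$ | $(\beta-O(\log2\beta))/\delta$ | **Theorem 8** |
| $\{0,1\}$ | $\delta$ fixed, $\ell\to\infty$ | $1-2^{-\Theta(\ell)}$ | **Theorem 11** |
| $\{0,1,2\}$ | $\ell\ge2^{C\delta}$, $C$ a large constant | $1$ | **Theorem 12** |

We work with polynomials in $z$. The coefficient of $z^i$ in $Q$ is $Q[i]$, and $\|Q\|_1,\|Q\|_2,\|Q\|_\infty$ are the norms of the coefficient vector.

A *system* is a tuple $\boldsymbol W=(W_0,\ldots,W_{d-1})$ of integer polynomials. Let $B_q(m,\boldsymbol W)$ be the number of distinct *outputs* $\sum_jW_jX_j$, where the inputs $X_j$ have coefficients in $\Sigma_q$ and degree less than $m$. Splitting each input into low and high terms shows that $B_q$ is submultiplicative in $m$. Hence the *rate*
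$$\rho_q(\boldsymbol W)=\lim_{m\to\infty}\frac{\log_qB_q(m,\boldsymbol W)}m=\inf_m\frac{\log_qB_q(m,\boldsymbol W)}m\tag{2}$$
exists. Substituting $z^h$ for $z$ in a system preserves its rate. Indeed, the residue classes of the exponents modulo $h$ then do not interact, so $B_q(hm,\boldsymbol W(z^h))=B_q(m,\boldsymbol W)^h$.

Given a profile, put $L=\lceil\ell/\delta\rceil$, pad it with zeros to length $L\delta$, and define its system by
$$W_j=\sum_{k=0}^{L-1}w_{k\delta+j+1}\,z^{L-1-k},\qquad 0\le j<\delta.$$

**Claim 1.** The upper limit in Definition 2 is a limit, and $\rho_q(\boldsymbol W)=\delta\,\mathsf{cap}_q(\boldsymbol w,\delta)$.

*Proof.* Let $m=L+t-1$. Extend $\boldsymbol x$ arbitrarily to length $m\delta$, and put $X_j=\sum_{i<m}x_{i\delta+j+1}z^i$. The $i$-th read is the coefficient of $z^{L-1+i}$ in $\sum_jW_jX_j$. The other coefficients depend only on the first and last $(L-1)\delta$ symbols. Thus $A_q\le B_q\le q^{2L\delta}A_q$, and $n/m\to\delta$. ∎

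Conversely, every nonzero system of $\delta$ polynomials of degree less than $L$ comes from a profile of length $L\delta$. Appending zeros to a profile does not change its capacity.

We use two known results.

**Theorem 2 (Balister, Bollobás, Morris, Sahasrabudhe, and Tiba [10]).** There is an absolute constant $0<\kappa<1$ such that for every $T\ge3$ some polynomial $P_T$ of degree $T-1$, with all coefficients $\pm1$, satisfies
$$\kappa\sqrt T\le|P_T(z)|\le\kappa^{-1}\sqrt T\qquad\text{for all }|z|=1.$$

We write $J_T=1+z+\cdots+z^{T-1}$ and $F_T=(P_T+J_T)/2$. The coefficients of $F_T$ lie in $\{0,1\}$.

**Lemma 3 (Erdős and Turán [11]).** For every $k\ge1$ there are integers $0=\sigma_0<\cdots<\sigma_{k-1}<4k^2$ whose differences $\sigma_i-\sigma_{i'}$, $i\ne i'$, are all distinct.

One can take $\sigma_i=2pi+(i^2\bmod p)$ for a prime $p$ with $k\le p\le2k$.

## III. Upper Bounds on the Capacity

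Our first bound adapts the variance argument for coin weighing [7] to codes that need not contain all inputs. It uses a standard volume estimate, which is needed again in Section IV.

**Lemma 4.** Let $G$ be a real matrix with $t$ rows and let $\boldsymbol y\in\mathbb R^t$. The set $\{\boldsymbol y+G\boldsymbol v:\|\boldsymbol v\|_2^2\le t\}$ contains at most $(\pi e)^{t/2}\det(I+4GG^{\mathsf T})^{1/2}$ integer points.

*Proof.* The unit cubes centered at these points have disjoint interiors. They lie in a translate of the image of a ball of radius $\sqrt{2t}$ under the matrix $[\,G\mid\frac12I\,]$. The volume of this image is $\det(GG^{\mathsf T}+\frac14I)^{1/2}$ times the volume of a $t$-dimensional ball of radius $\sqrt{2t}$. The latter volume is at most $(4\pi e)^{t/2}$. ∎

**Theorem 5.** For every profile $\boldsymbol w$, the number $\rho=\delta\,\mathsf{cap}(\boldsymbol w,\delta)$ satisfies
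$$4^{\rho}\le24\,\|\boldsymbol w\|_2^2\,(1+\delta-\rho).$$

*Proof.* Write the read vector as $G\boldsymbol x$, where $G$ is a $t\times n$ matrix, and let $\Pi$ be the orthogonal projection onto the row space of $G$. Let $\boldsymbol x$ be uniform on $\Sigma_2^n$, let $\boldsymbol\xi=2\boldsymbol x-\boldsymbol 1$, and let $\boldsymbol\gamma$ be an independent standard Gaussian vector. Since $\cosh u\le e^{u^2/2}$,
$$\mathbb E\,e^{\|\Pi\boldsymbol\xi\|_2^2/4}=\mathbb E\,e^{\langle\boldsymbol\xi,\Pi\boldsymbol\gamma\rangle/\sqrt2}\le\mathbb E\,e^{\|\Pi\boldsymbol\gamma\|_2^2/4}\le2^{t/2}.$$

Put $A=A(n,\boldsymbol w,\delta)$ and define $\lambda>0$ by $e^{\lambda t}=2^{t/2+n+1}/A$. By Markov's inequality, at most $A/2$ inputs satisfy $\|\Pi\boldsymbol\xi\|_2^2>4\lambda t$. We have $G\boldsymbol x=\frac12G\boldsymbol 1+\frac12G\Pi\boldsymbol\xi$. Hence at least $A/2$ read vectors have the form $\frac12G\boldsymbol 1+\sqrt\lambda\,G\boldsymbol v$ with $\|\boldsymbol v\|_2^2\le t$.

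The trace of $GG^{\mathsf T}$ is $t\|\boldsymbol w\|_2^2$. Lemma 4 and the arithmetic-geometric mean inequality give
$$A/2\le\big(\pi e\,(1+4\lambda\|\boldsymbol w\|_2^2)\big)^{t/2}.$$
As $n\to\infty$, we have $A^{2/t}\to4^\rho$ and $\lambda\to(\frac12+\delta-\rho)\ln2$. The theorem follows from $1\le2\|\boldsymbol w\|_2^2\ln2$ and $4\pi e\ln2<24$. ∎

The second bound holds because every read uses the same profile.

**Theorem 6.** Let $\boldsymbol w$ be a profile of length $\ell$ and let $L=\lceil\ell/\delta\rceil$.

1. If $\boldsymbol w\in\Sigma_q^\ell$, then $\mathsf{cap}_q(\boldsymbol w,\delta)\le1-q^{-2L}/(\delta L\ln q)$.
2. If $\delta\ge5$ and the entries of $\boldsymbol w$ take at most two values, then $\mathsf{cap}_q(\boldsymbol w,\delta)<1$.

*Proof.* 1) The pairs $(X_0,X_1)=(W_1,0)$ and $(0,W_0)$ are valid inputs with the same value of $W_0X_0+W_1X_1$. They are distinct unless $W_0=W_1=0$, in which case all pairs have the same value. Therefore $B_q(L,\boldsymbol W)\le q^{\delta L}(1-q^{-2L})$, and (2) gives the bound.

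2) Each $W_j$ contains either $L$ or $L-1$ entries of the unpadded profile. Three of them contain the same number of entries, and we relabel them as $W_0,W_1,W_2$. Then $W_j=cJ+c'V_j$ for $j=0,1,2$, with common integers $c,c'$, a common polynomial $J$, and $0/1$ polynomials $V_j$.

The triple $(E_0,E_1,E_2)=(V_1-V_2,\,V_2-V_0,\,V_0-V_1)$ satisfies $\sum_jW_jE_j=0$. If this triple is zero, then $(1,-1,0)$ satisfies the same equation. In either case we have a nonzero solution with coefficients in $\{0,\pm1\}$. Its positive and negative parts are distinct inputs with the same output. Hence $B_q(L,\boldsymbol W)<q^{\delta L}$. ∎

## IV. The Capacity of Optimal Masks for $\ell\ge\delta$

All our constructions use the same device. Modulo a suitable polynomial $g$, a large weight can be replaced by a polynomial with small coefficients.

**Definition 3.** Let $k\ge1$, $D=4k^2$, $M>2D$, and $N\ge0$ be integers, and let $b$ be an integer polynomial with $b[N]=0$. With $\sigma_i$ as in Lemma 3, put
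$$a=\sum_{i<k}z^{\sigma_i},\qquad g=b(z^M)+z^{MN}a.$$
For $1\le c\le k$, put
$$u_c=\sum_{i<c}z^{D-\sigma_i},\qquad\Phi_c=g\,u_c-c\,z^{MN+D}.$$

For any weights $c_j\in\{1,\ldots,k\}$ and any polynomials $X_j$, this gives
$$\sum_j\Phi_{c_j}X_j=g\sum_ju_{c_j}X_j-z^{MN+D}\sum_jc_jX_j.\tag{3}$$

**Claim 2.** Every coefficient of $\Phi_c$ is $0$, $1$, or a coefficient of $b$. Moreover, $\deg\Phi_c<M(1+\max\{N,\deg b\})$.

*Proof.* The polynomial $v_c=au_c-cz^D$ is the sum of $z^{D+\sigma_{i'}-\sigma_i}$ over $i<c$ and $i'<k$ with $i\ne i'$. These exponents are distinct, so $u_c$ and $v_c$ are $0/1$ polynomials of degree less than $M$. In the expression
$$\Phi_c=\sum_{i\ne N}b[i]\,z^{Mi}u_c+z^{MN}v_c,$$
the summands occupy disjoint blocks of $M$ exponents. ∎

**Example 2.** The set $\{0,1,3\}$ has distinct differences, and
$$(1+z+z^3)(z^3+z^2+1)=1+z+z^2+3z^3+z^4+z^5+z^6.$$
Modulo $1+z+z^3$, the $0/1$ polynomial $1+z+z^2+z^4+z^5+z^6$ therefore acts as $-3z^3$.

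By (3), an output reveals $z^{MN+D}\sum_jc_jX_j$ modulo $g$. Little is lost in this reduction if $g$ is large on most of the unit circle. This principle is familiar from the relation between entropy and Mahler measure for Bernoulli convolutions [12]. We choose $g$ so that the quotient can also carry the output of another system.

**Lemma 7.** Let $\boldsymbol V$ be a system of $d\ge1$ polynomials with $0/1$ coefficients and degree less than $T$, where $\log d\le\sqrt T$. Let $s\ge1$ be an integer with $2^s\le\kappa\sqrt T/8$. Then there is a system $\boldsymbol W$ of $d+s$ polynomials with $0/1$ coefficients and degree less than $6T^2$ such that
$$\rho(\boldsymbol W)\ge\rho(\boldsymbol V)+s-C_0,\qquad C_0=4+6/\kappa.$$

*Proof.* Apply Definition 3 with $k=2^s$, $M=2T+1$, $N=0$, and $b=z^TF_T$. This is allowed since $D\le T/16$. Thus $g=a+z^{MT}F_T(z^M)$. Let $\boldsymbol W$ consist of
$$\Phi_{2^j}\quad(0\le j<s)\qquad\text{and}\qquad g(z)\,V_j(z^{2T})\quad(0\le j<d).$$
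The exponents of $a$ lie in $[0,T)$. The other exponents of $g$ have the form $Mi\equiv i\pmod{2T}$ with $T\le i<2T$. All exponents of $g$ are therefore distinct modulo $2T$, and each $g(z)V_j(z^{2T})$ is a $0/1$ polynomial. Its degree is less than $4T^2+2T^2$. Claim 2 gives the same two conclusions for $\Phi_{2^j}$.

We next count outputs for binary inputs of degree less than $m$. Put $S=\sum_{j<s}2^jX_j$ and $U=\sum_{j<s}u_{2^j}X_j$. The polynomial $S$ has $k^m$ possible values, and it determines $U$. By (3), the output of $\boldsymbol W$ is
$$g\,(U+Y)-z^DS,$$
where $Y$ is an arbitrary output of $\boldsymbol V(z^{2T})$.

Fix $(S,Y)$, and suppose that $(S',Y')$ gives the same output. Then $Q=U'+Y'-U-Y$ satisfies $gQ=z^D(S'-S)$. Hence $Q$ determines $S'$, and then also $Y'$. With $n=m+D$ and $\Gamma=2dT$, we have
$$\deg(gQ)<n,\qquad\|gQ\|_\infty\le k,\qquad\|Q\|_\infty\le k+dT\le\Gamma.$$
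If $Z_n$ is the number of integer polynomials $Q$ with these three properties, then
$$B(m,\boldsymbol W)\ge k^m\,B(m,\boldsymbol V(z^{2T}))/Z_n.\tag{4}$$

To bound $Z_n$, put $\lambda(z)=|g(z)|^2/(2k^2)+1/(2\Gamma^2)$. By Parseval's identity, every such $Q$ satisfies
$$\frac1n\sum_{\omega^n=1}\lambda(\omega)|Q(\omega)|^2=\frac{\|gQ\|_2^2}{2k^2}+\frac{\|Q\|_2^2}{2\Gamma^2}\le n.$$
The left side is a positive definite quadratic form in the $n$ coefficients of $Q$. Its matrix $\Lambda$ is a real symmetric circulant with eigenvalues $\lambda(\omega)$. Apply Lemma 4 with $G=\Lambda^{-1/2}$ and pass to the limit in the Riemann sums. This gives
$$\limsup_{n\to\infty}\frac{\log Z_n}{n}\le\frac12\log(\pi e)+\frac12\int\log\Big(1+\frac4\lambda\Big),\tag{5}$$
where the integral is the average over the unit circle.

On that circle $|J_T(z^M)|\le2/|1-z^M|$ and $|a|\le k$. Wherever $|1-z^M|\ge4/(\kappa\sqrt T)$, we therefore have
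$$|g|\ge\tfrac12\kappa\sqrt T-\tfrac14\kappa\sqrt T-k\ge k,$$
and so $1+4/\lambda\le9$. The rest of the circle has normalized measure at most $2/(\kappa\sqrt T)$, and there $1+4/\lambda\le9\Gamma^2$. Since $\log\Gamma\le3\sqrt T$, the right side of (5) is at most $\frac12\log(9\pi e)+6/\kappa\le C_0$. The lemma now follows from (4). ∎

Each application of Lemma 7 roughly squares the length and loses only a constant number of bits per read. Iterating it gives the main result of this section.

**Theorem 8.** There is an absolute constant $C$ such that for all $\ell\ge\delta\ge2$,
$$\beta-C\log(2\beta)\le\delta\,\mathsf{cap}^*(\ell,\delta)\le\beta+3,\qquad\text{where }\beta=\min\{\delta,\tfrac12\log(\ell\delta)\}.$$

*Proof.* For a mask, Theorem 5 gives $4^\rho\le24\ell(1+\delta)\le36\ell\delta$. Together with $\rho\le\delta$, this proves the upper bound.

For the lower bound, note that $\beta\ge\log\delta\ge1$. Define
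$$L_0=\min\{\lfloor\ell/\delta\rfloor,4^{\delta-1}\},\qquad L_{i+1}=\big\lfloor\sqrt{L_i/6}\,\big\rfloor,\qquad\theta=\max\{(16/\kappa)^2,(\log\delta)^2\}.$$
Let $\nu\ge0$ be the number of indices $i\ge1$ with $L_i\ge\theta$. Since $L_i\le L_0^{2^{-i}}$ and $\log L_0\le2\beta$, we have $\nu\le\log(2\beta)$. Also $L_\nu<24\theta^2$, so $\log L_\nu=O(\log2\beta)$.

For $1\le i\le\nu$ put $s_i=\lfloor\log(\kappa\sqrt{L_i}/8)\rfloor\ge1$, and let $s=\sum_is_i$. Then
$$s\le\tfrac12\log L_0\le\min\{\beta,\delta-1\}.$$
In the other direction, $L_{i-1}\le24L_i^2$ gives $\log L_i\ge\log L_{i-1}-\log L_i-\log24$. Summing over $1\le i\le\nu$ yields
$$s\ge\tfrac12\log L_0-\tfrac12\log L_\nu-O(\nu)\ge\tfrac12\log L_0-O(\log2\beta).$$

Start with $\delta-s$ copies of the polynomial $1$. This system has rate $\log(\delta-s+1)$. Apply Lemma 7 with the parameters $L_i$ and $s_i$, for $i=\nu,\nu-1,\ldots,1$. Its hypotheses hold at each step because $6L_i^2\le L_{i-1}$ and $\log\delta\le\sqrt{L_i}$. We obtain $\delta$ polynomials with $0/1$ coefficients and degree less than $L_0\le\lfloor\ell/\delta\rfloor$. Hence
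$$\delta\,\mathsf{cap}^*(\ell,\delta)\ge s+\log(\delta-s+1)-\nu C_0.$$

Since $(s+1)(\delta-s+1)\ge\delta$ and $s\le\beta$, we have $\log(\delta-s+1)\ge\log\delta-\log(2\beta)$. The last display is therefore at least $\frac12\log(L_0\delta^2)-O(\log2\beta)$. Finally, $L_0\delta^2\ge\min\{\ell\delta/2,4^\delta\}$. ∎

The logarithmic term cannot be removed. For $\ell=\lceil4^\delta/\delta\rceil$ we have $\beta=\delta$, while Theorem 5 gives $\delta-\rho\ge(\frac12-o(1))\log\delta$ for every mask.

For fixed $\alpha>0$ and $\ell=\lceil2^{\alpha\delta}\rceil$, Theorem 8 and (1) give
$$\lim_{\delta\to\infty}\mathsf{cap}^*(\ell,\delta)=\min\{1,\alpha/2\},\qquad\lim_{\delta\to\infty}\mathsf{cap}(\ell,\delta)=0.$$
The first limit is unchanged if $\{0,1\}$ is replaced by any two distinct integers $c,c'$, such as $\{1,2\}$. Indeed, given the read vector of the all-ones mask, the read vectors of $\boldsymbol w$ and of $c\boldsymbol 1+(c'-c)\boldsymbol w$ determine each other. By (1), the two capacities differ by at most $\frac1\delta\log(2\delta+1)$.

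## V. The Capacity of Optimal Masks for Fixed $\delta$

When $\delta$ is fixed, Theorem 8 does not show that the capacity tends to $1$. For this we examine two inputs with the same output near their first difference. The following two lemmas are also used in Section VI.

**Lemma 9.** In Definition 3, assume that $b[0]=1$ and $\deg b<N$. Let $c_j$ be positive integers with $(q-1)\sum_jc_j\le k$. Let $E_j$ be integer polynomials with $\|E_j\|_\infty<q$ and $\sum_j\Phi_{c_j}E_j=0$. Suppose that $E=\sum_jc_jE_j$ is nonzero, with lowest exponent $i_0$. Then there is an integer polynomial $Q$ such that $Q[0]\ne0$,
$$\|Q\|_\infty\le2k^2,\qquad\|bQ\|_\infty\le2k^2,$$
and $(bQ)[i]=E[i_0+Mi]$ for $0\le i<N$.

*Proof.* Let $U=\sum_ju_{c_j}E_j$. Both $\|U\|_\infty$ and $\|E\|_\infty$ are at most $k$, and (3) gives $gU=z^{MN+D}E$. Since $g[0]=1$, the quotient $U'=U/z^{MN+D+i_0}$ is a polynomial with $U'[0]\ne0$. It satisfies $gU'=E/z^{i_0}$.

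Put $Q=\sum_iU'[Mi]z^i$. Comparing the coefficients of $z^{Mi}$ gives
$$(bQ)[i]+(aU')[M(i-N)]=E[i_0+Mi].$$
The second term on the left vanishes for $i<N$, and its absolute value is always at most $k^2$. ∎

We now show that, for suitable $b$, such a polynomial $Q$ is very restricted. Given $T\ge3$, put
$$r=1-\frac{\kappa^2}{2T},\qquad\|Q\|_{(r)}^2=\sum_iQ[i]^2r^{2i}.$$
By Parseval's identity, $\|Q\|_{(r)}^2$ is the average of $|Q|^2$ on the circle $|z|=r$. Note that
$$r^T\ge\tfrac12,\qquad\sum_{i\ge0}r^{2i}\le2T/\kappa^2.\tag{6}$$

**Lemma 10.** There is an absolute constant $C_1\ge1$ with the following property. Let $h\ge1$ and $T\ge\max\{3,h^4\}$. Let $b=\tau+z^hF_T$, where $\tau$ is a polynomial with $\|\tau\|_1\le\kappa\sqrt T/16$, and put $\Delta=1-z^h$. If $\|Q\|_\infty\le\Gamma$ and $\|bQ\|_\infty\le\Gamma$, then
$$\|\Delta^2Q\|_{(r)}\le C_1T^{-1/2}\big(\|bQ\|_{(r)}+h^2\Gamma\big),\tag{7}$$
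$$\|\Delta^2Q\|_{(r)}\le C_1\Gamma.\tag{8}$$

*Proof.* Bernstein's inequality and the maximum principle give $|P_T'|\le\kappa^{-1}T^{3/2}$ on the closed unit disc. Hence $|P_T|\ge\kappa\sqrt T/2$ on $|z|=r$.

Write $2b=\widetilde P+z^hJ_T$, where $\widetilde P=2\tau+z^hP_T$. On $|z|=r$ we have
$$|\widetilde P|\ge\kappa\sqrt T/8,\qquad|\Delta|\le2,\qquad|\Delta J_T|=|(1+\cdots+z^{h-1})(1-z^T)|\le2h.$$
Every polynomial $U$ satisfies $\widetilde P\Delta U=2\Delta bU-z^h\Delta J_TU$. It follows that
$$\|\Delta U\|_{(r)}\le\frac{32}{\kappa\sqrt T}\big(\|bU\|_{(r)}+h\|U\|_{(r)}\big).\tag{9}$$

By (6), both $\|Q\|_{(r)}$ and $\|bQ\|_{(r)}$ are $O(\Gamma\sqrt T)$. Taking $U=Q$ in (9) gives $\|\Delta Q\|_{(r)}=O(h\Gamma)$. Taking $U=\Delta Q$ and using $\|b\Delta Q\|_{(r)}\le2\|bQ\|_{(r)}$ then gives (7). Since $h^2\le\sqrt T$, inequality (8) follows after enlarging $C_1$. ∎

In the rest of this section, implied constants may depend on $\delta$. Put $k=2^\delta$, $M=8k^2+1$, and $\Gamma=2k^2$. Fix an integer $\mu\ge2$ such that
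$$2\Gamma^2\kappa^{-2}e^{-\kappa^2\mu}\le1/(8C_1^2).$$
For large $T$, apply Definition 3 with $b=1+zF_T$ and $N=\mu T$. Let $\mathcal P$ be the set of all vectors $((bQ)[i])_{0\le i<N}$, where $Q$ is an integer polynomial with $Q[0]\ne0$, $\|Q\|_\infty\le\Gamma$, and $\|bQ\|_\infty\le\Gamma$.

**Claim 3.** For all sufficiently large $T$, we have $|\mathcal P|\le T^{O(1)}$, and every vector in $\mathcal P$ has at least $T/(8C_1^2\Gamma^2)$ nonzero entries.

*Proof.* Apply Lemma 10 with $h=1$ and $\tau=1$. By (6) and (8), the squares of the first $N$ coefficients of $\Delta^2Q$ sum to at most $K=4^\mu C_1^2\Gamma^2$. An integer vector with this property is a sum of at most $K$ signed unit vectors, so there are at most $(2N+1)^K$ of them. Since $\Delta$ is invertible modulo $z^N$, this vector determines $bQ$ modulo $z^N$. This proves the first assertion.

Next, $\|\Delta^2Q\|_{(r)}\ge|Q[0]|\ge1$. For large $T$, (7) therefore gives $\|bQ\|_{(r)}^2\ge T/(4C_1^2)$. By (6) and the choice of $\mu$, the exponents $i\ge N$ contribute at most
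$$\Gamma^2r^{2N}\cdot2T/\kappa^2\le T/(8C_1^2).$$
Each nonzero coefficient with $i<N$ contributes at most $\Gamma^2$, which proves the second assertion. ∎

**Theorem 11.** For every fixed $\delta\ge2$ there is $\gamma>0$ such that for all sufficiently large $\ell$, with $L=\lceil\ell/\delta\rceil$,
$$\frac{4^{-L}}{\delta L}\le1-\mathsf{cap}^*(\ell,\delta)\le2^{-\gamma\ell}.$$

*Proof.* The left inequality follows from Theorem 6. For the right one, let $T$ be the largest integer with $\delta M(\mu T+1)\le\ell$, so that $T=\Theta(\ell)$. By Claim 2, the system $\boldsymbol W=(\Phi_{2^j})_{0\le j<\delta}$ comes from a mask of length at most $\ell$.

Choose the binary inputs $X_j$ of degree less than $m$ independently and uniformly. Let $Y$ be the output and let $S=\sum_j2^jX_j$. The $m$ coefficients of $S$ are independent and uniform on $\Sigma_k$, and they determine $Y$.

Call a position $i_0$ *ambiguous* if $Y,S[0],\ldots,S[i_0-1]$ are consistent with more than one value of $S[i_0]$. In that case some $S'$ has the same output and first differs from $S$ at $i_0$. Lemma 9, applied with $E=S'-S$, gives $\boldsymbol p\in\mathcal P$ such that
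$$S[i_0+Mi]+p_i\in\Sigma_k\qquad(0\le i<N).$$
For a fixed $\boldsymbol p$ and $i_0\le m-MN$, these conditions are independent. Each condition with $p_i\ne0$ has probability at most $1-1/k$. By Claim 3, such a position is ambiguous with probability at most
$$\varepsilon=T^{O(1)}(1-1/k)^{T/(8C_1^2\Gamma^2)}=2^{-\Omega(\ell)}.$$

Ambiguity is determined by $Y,S[0],\ldots,S[i_0-1]$. The entropy of $S[i_0]$ given these variables is therefore at most $\delta\varepsilon$. The chain rule gives $H(S\mid Y)\le\delta\varepsilon m+\delta MN$. Hence
$$\log B(m,\boldsymbol W)\ge H(Y)=\delta m-H(S\mid Y)\ge\delta m(1-\varepsilon)-\delta MN.$$
Letting $m\to\infty$ shows that the capacity is at least $1-\varepsilon$. ∎

In particular, the bound $\mathsf{cap}(\ell,2)<0.962$ has no analogue for masks, since $\sup_\ell\mathsf{cap}^*(\ell,\delta)=1$ for every $\delta$. By Theorem 6, this supremum is never attained.

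## VI. The Read Channel with Three Weights

By Theorem 6, a nonnegative profile of $q$-ary capacity $1$ must contain a weight of at least $q$. For $\delta\ge5$ it must also contain three distinct weights. We show that the weights $0,1,q$ suffice.

Put
$$k=q^{2\delta},\qquad M=8k^2+1,\qquad\Gamma=2k^2,\qquad K=\lceil4C_1^2\Gamma^2\rceil,$$
$$h=4(K+1)^2,\qquad T=\lceil(16/\kappa)^2\rceil h^4,\qquad N=h+T.$$
By Lemma 3 there are integers $0=\eta_0<\eta_1<\cdots<\eta_K<h$ with distinct differences. Define
$$\tau=1+q\sum_{i=1}^Kz^{\eta_i},\qquad b=\tau+z^hF_T.$$
The coefficients of $b$ lie in $\{0,1,q\}$, with $b[0]=1$ and $\deg b<N$. Since $q\le K$, we have $\|\tau\|_1\le h\le\kappa\sqrt T/16$, so Lemma 10 applies.

**Claim 4.** Let $Q$ be an integer polynomial with $Q[0]\ne0$, $\|Q\|_\infty\le\Gamma$, and $\|bQ\|_\infty\le\Gamma$. Then both $Q[0]$ and $qQ[0]$ occur among the first $h$ coefficients of $bQ$.

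*Proof.* The first $h$ coefficients of $Q$ and of $\Delta^2Q$ agree. By (6) and (8), at most $K$ of them are nonzero. Thus at most $K-1$ exponents $d$ with $0<d<h$ have $Q[d]\ne0$.

Each such $d$ equals $\eta_i-\eta_{i'}$ for at most one pair $(i,i')$. Hence some $i\in\{1,\ldots,K\}$ satisfies $Q[\eta_i-\eta_{i'}]=0$ for all $i'<i$. For this $i$,
$$(bQ)[\eta_i]=(\tau Q)[\eta_i]=qQ[0].$$
Finally, $(bQ)[0]=Q[0]$. ∎

It remains to choose the weights $c_j$ in Lemma 9 so that a nonzero number and its multiple by $q$ cannot both be coefficients of $E$.

**Theorem 12.** For all $q,\delta\ge2$ there is a profile $\boldsymbol w\in\{0,1,q\}^\ell$ of length $\ell=O(\delta q^{68\delta})$ such that
$$\mathsf{cap}_q(\boldsymbol w,\delta)=1.$$
Moreover, for every $n\ge\ell$ with $\delta\mid n-\ell$, each $\boldsymbol x\in\Sigma_q^n$ is determined by its read vector together with its first and last $\ell$ symbols.

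Conversely, every profile with weights in $\{0,\ldots,q\}$ and $q$-ary capacity $1$ has length at least $q^{\delta-2}$. For $q=2$ its length is at least $4^\delta/96$.

*Proof.* We use the following fact twice. If $\sum_jd_jq^{2j}=0$ for integers $d_j$ with $|d_j|<q^2$, then all $d_j$ are zero. This holds because the first nonzero $d_j$ would be divisible by $q^2$.

Apply Definition 3 with the parameters above, and let $W_j=\Phi_{c_j}$ with $c_j=q^{2j}$ for $0\le j<\delta$. By Claim 2, this system comes from a profile with weights in $\{0,1,q\}$ and length
$$\ell=\delta M(N+1)=O(\delta k^{34})=O(\delta q^{68\delta}).$$

Suppose that two distinct tuples of inputs have the same output, and let $E_j$ be their differences. By the fact above, $E=\sum_jq^{2j}E_j$ is nonzero. Since $(q-1)\sum_jc_j\le k$, Lemma 9 provides a polynomial $Q$ to which Claim 4 applies. Hence both $Q[0]\ne0$ and $qQ[0]$ are coefficients of $E$. That is,
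$$Q[0]=\sum_j\epsilon_jq^{2j},\qquad qQ[0]=\sum_j\epsilon_j'q^{2j},$$
with integers $|\epsilon_j|,|\epsilon'_j|\le q-1$.

It follows that $\sum_j(q\epsilon_j-\epsilon_j')q^{2j}=0$, where $|q\epsilon_j-\epsilon_j'|\le q^2-1$. Therefore $\epsilon_j'=q\epsilon_j$ for all $j$. This forces $\epsilon_j=0$ for all $j$, which contradicts $Q[0]\ne0$.

Distinct inputs thus have distinct outputs, and Claim 1 gives capacity $1$. The proof of Claim 1 shows that the output is determined by the read vector and the first and last $\ell$ symbols. This gives the second assertion.

For the converse, a read takes at most $q(q-1)\ell+1\le q^2\ell$ values, so capacity $1$ requires $q^2\ell\ge q^\delta$. For $q=2$, Theorem 5 with $\rho=\delta$ and $\|\boldsymbol w\|_2^2\le4\ell$ gives $4^\delta\le96\ell$. ∎

For binary inputs, the shortest window of capacity $1$ with weights in $\{0,1,2\}$ thus has length $2^{\Theta(\delta)}$. We have not optimized the constant $68$. By Theorem 8, length $4^\delta$ already gives capacity $1-O(\delta^{-1}\log\delta)$. Whether length $4^{(1+o(1))\delta}$ suffices for capacity exactly $1$ remains open.
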